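\documentclass[10pt,oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\lin}{lin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\0}{\mathbf{0}}

\begin{document}
\title{On the limits of polyhedrality for the generalized Chv\'atal-Gomory closure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chv\'atal-Gomory inequalities can be strengthened when the feasible integer points are known to lie in a set $S$. Dash, G\"unl\"uk and Lee showed that if $S$ consists of the integer points of one rational polyhedron, then the resulting closure of a rational polyhedron in $\conv(S)$ is a rational polyhedron. We study how far this extends to finite unions of polyhedra. Given any two rational polyhedral cones whose sum is pointed and whose union is not convex, we construct, with additional bounded variables, two polyhedra with these recession cones and a rational polytope whose closure is not a polyhedron. Conversely, we show that if every two recession cones have a convex union, then the closure of every rational polyhedron is a rational polyhedron. For nonnegative variables, this characterizes the families of recession cones that guarantee polyhedrality. We also obtain nonpolyhedral closures when $S$ is the set of integer points of a convex set, which can be a polyhedron defined over $\Q(\sqrt2)$ or a rational polyhedron with two second-order cone constraints.
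\end{abstract}

\section{Introduction}

The cutting planes of Gomory~\cite{G58} and Chv\'atal~\cite{C73} round down the right-hand side of a valid inequality with integer coefficients. Schrijver~\cite{S80} proved that, for a rational polyhedron, finitely many of these \emph{Chv\'atal-Gomory (CG) cuts} imply all the others. The same holds for irrational polytopes~\cite{DS13} and for compact convex sets~\cite{DDV14}.

Rounding uses only the integrality of the feasible points. Suppose that they are known to belong to a set $S\subseteq\Z^n$. If $\alpha x\le\beta$ is valid for a polyhedron $P$ and $\alpha\in\Z^n$, then every point of $P\cap S$ satisfies the \emph{$S$-CG cut}
\begin{equation}\label{eq:cut}
\alpha x\le\max\{\alpha z:\ z\in S,\ \alpha z\le\beta\}.
\end{equation}
The points that satisfy all such cuts form the \emph{$S$-CG closure} $P_S$. Cuts of this type appear in~\cite{DS12,P11}, and Dunkel and Schulz~\cite{DS12} proved polyhedrality for $S=\{0,1\}^n$ and rational polytopes in the unit cube. Dash, G\"unl\"uk and Lee extended this to finite sets and to sets defined by variable bounds~\cite{DGL21}. They then proved that $P_S$ is a rational polyhedron whenever $S=R\cap\Z^n$ for a rational polyhedron $R$ and $P\subseteq\conv(S)$ is a rational polyhedron~\cite[Theorem~1.1]{DGL22}.

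In this paper, we ask how much of the assumption on $R$ is needed. Implications, complementarity conditions and holes in the domain of a variable all replace $R$ by a finite union of polyhedra. We show that what matters is whether the recession cones of these polyhedra have convex unions. Our first main result constructs counterexamples.

\begin{theorem}\label{thm:neg}
Let $C_1,C_2\subseteq\R^h$ be rational polyhedral cones such that $C_1+C_2$ is pointed and $C_1\cup C_2$ is not convex. Then there are an integer $d$ and rational polyhedra $R_1,R_2\subseteq\R^d\times\R^h$ with $\rec(R_i)=\{\0\}\times C_i$ such that, for $S=(R_1\cup R_2)\cap\Z^{d+h}$, the $S$-CG closure of some rational polytope $P\subseteq\conv(S)$ is not a polyhedron.
\end{theorem}

The second shows that every counterexample needs two cones with a nonconvex union.

\begin{theorem}\label{thm:pos}
Let $R_1,\ldots,R_k\subseteq\R^n$ be nonempty rational polyhedra such that $\rec(R_i)\cup\rec(R_j)$ is convex for all $i,j$, and let $S=(R_1\cup\cdots\cup R_k)\cap\Z^n$. Then the $S$-CG closure of every rational polyhedron $P\subseteq\R^n$ is a rational polyhedron.
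\end{theorem}

The case $k=1$ is the theorem of~\cite{DGL22}, without the assumption $P\subseteq\conv(S)$. To combine the two results, let $\mathcal C$ be a family of rational polyhedral cones in $\R^h$. Call $S$ a \emph{$\mathcal C$-set} if, for some $d\ge0$, it is the set of integer points in a finite union of rational polyhedra in $\R^d\times\R^h$, each with a recession cone of the form $\{\0\}\times C$ with $C\in\mathcal C$.

\begin{corollary}\label{cor:iff}
Suppose that all members of $\mathcal C$ lie in $\R^h_+$. Then $P_S$ is a polyhedron for every $\mathcal C$-set $S$ and every rational polytope $P\subseteq\conv(S)$ if and only if every two members of $\mathcal C$ have a convex union.
\end{corollary}

For example, start from a rational polyhedron $R$ and impose one implication $\pi x\le\pi_0\Rightarrow Dx\le g$, where the data are integral and $\pi x$ is bounded on $R$. The two resulting polyhedra have nested recession cones, so Theorem~\ref{thm:pos} applies. We will see that two such implications can destroy polyhedrality. Theorem~\ref{thm:pos} also applies if we forbid finitely many values of one integral linear form $\pi x$. The cones are then the intersections of $\rec(R)$ with $\{\pi x\le0\}$, $\{\pi x=0\}$ and $\{\pi x\ge0\}$, which need not be nested.

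Convexity of $R$ is therefore not necessary. It is not sufficient either, even when $P$ is rational and bounded.

\begin{theorem}\label{thm:convex}
There are a closed convex set $R\subseteq\R^n$ and a rational polytope $P\subseteq\conv(S)$, where $S=R\cap\Z^n$, such that $P_S$ is not a polyhedron. One can obtain $R$ from a rational polyhedron by adding either (a) four linear inequalities with coefficients in $\Q(\sqrt2)$, or (b) two rational second-order cone constraints.
\end{theorem}

The counterexamples work like a vernier scale. The multiples of $1-\varepsilon$ and those of $1+\varepsilon$ are nearly aligned at first, but drift apart after about $1/\varepsilon$ steps. In Section~\ref{sec:two}, we let the two cones produce these two progressions, and we arrange for a cut to exist only once they have drifted apart. One coefficient of the cut can then approach its limit only if another tends to infinity, and this bends the boundary of the closure. In Section~\ref{sec:convex}, we lift the construction to convex sets. In Section~\ref{sec:pos}, we prove Theorem~\ref{thm:pos}. There the convexity assumption provides one step length common to all the relevant cones, and we reduce the multipliers of a cut modulo that length. Section~\ref{sec:concl} contains some remarks and questions.

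\subsection{Related work}

The closest results are those of~\cite{DGL21,DGL22}, and Section~\ref{sec:pos} builds on one of their ideas. To shrink a vector of multipliers, they subtract an integer vector scaled by the value of the inequality on a ray. They then compare the two cuts by moving a point of $S$ along that ray. They find the integer vector by Dirichlet's theorem, after reductions to packing and covering polyhedra. For a union, the same subtraction has to work for all polyhedra at once, although the inequality may increase along one recession cone, decrease along another, and do both along a third. We choose the vector by a limit argument and Dickson's lemma. Finiteness arguments of Dickson type have been applied to other closures in~\cite{ALW10,A11,PPP22,Z19}.

Closures can fail to be polyhedral for other reasons. Averkov~\cite{A11} gives examples in which the infinite family of sets that generates the cuts is chosen for the purpose. The ordinary CG closure can be nonpolyhedral when the set being cut has an irrational recession cone; see Zhu~\cite{Z21}. In our examples, the set being cut is a rational polytope and all $S$-CG cuts are applied. The lifting in Theorem~\ref{thm:convex}(b) is the device by which Lubin, Vielma and Zadik~\cite{LVZ22} represent unions of sets with different recession cones. The lifting in part (a) uses the familiar fact that a line of irrational slope contains at most one integer point.

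\subsection{Formal definition of the $S$-CG closure}

Positive scaling does not change~\eqref{eq:cut}, so we allow $\alpha\in\Q^n$. As in~\cite{DGL22}, the cut is $\0x\le-1$ if no point of $S$ satisfies $\alpha x\le\beta$. We assume that $P$ is a nonempty rational polyhedron, the empty case being trivial. For a given $\alpha$, the strongest cut comes from $\beta=\max\{\alpha x:x\in P\}$. The closure $P_S$ is the intersection of these cuts over all $\alpha$ for which the maximum is finite. It is a closed convex subset of $P$. We will use two immediate facts. A point of $S$ that satisfies $\alpha x\le\beta$ also satisfies the cut. If $\bar x$ violates the cut, then $\alpha$ takes no value in $[\alpha\bar x,\beta]$ on $S$.

We write $\lin(X)$ for the linear hull of $X$. For standard facts on rational polyhedra and their integer points, see~\cite{S86}.

\section{Integer points in two polyhedra}\label{sec:two}

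We first state conditions on $S$ that lead to a nonpolyhedral closure. We then show how to meet them with any two cones as in Theorem~\ref{thm:neg}.

\subsection{A criterion for nonpolyhedrality}

Fix an integer $H\ge2$. We work with points $(y,z)\in\R^{H+2}\times\R^h$, where the coordinates of $y$ are indexed by $J=\{*,0,1,\ldots,H\}$ and $e^j$, $j\in J$, are the unit vectors. We write a rational linear function as
\[
\alpha(y,z)=az-\sum_{j\in J}c_jy_j,\qquad\text{and put}\quad w=c_*,\quad\delta=c_0-2w.
\]
Fix vectors $r,u^1,\ldots,u^l\in\Z^h$ with $l\ge1$. We call $\alpha$ \emph{admissible} if
\begin{equation}\label{eq:adm}
0<w<ar<c_H-c_1,\qquad c_1>0,\qquad c_{j+1}-c_j<\frac w4\ \ (1\le j<H),\qquad |au^i|<\delta\ \ (1\le i\le l).
\end{equation}
Thus $c_1,\ldots,c_H$ cross an interval longer than $ar$ in small steps.

\begin{lemma}\label{lem:crit}
Suppose that $S\subseteq\Z^{H+2}\times\Z^h$ has the following properties.
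\begin{itemize}
\item[(i)] $S$ contains the origin, $(e^*,\0)$, $(e^0,\0)$ and $(e^1,\0)$, and $\cone(S)\supseteq\R^{H+2}\times\lin\{r,u^1,\ldots,u^l\}$.
\item[(ii)] For all $j\in\{1,\ldots,H\}$ and $q\in\Z_+$, there is $u(j,q)\in\lin\{u^1,\ldots,u^l\}$ with $(e^j,qr+u(j,q))\in S$.
\item[(iii)] There are admissible functions, with $\delta/w$ arbitrarily small, that take no value in $(-w,0)$ on $S$.
\end{itemize}
Then $P_S$ is not a polyhedron for some rational polytope $P\subseteq\conv(S)$.
\end{lemma}

\begin{proof}
We can write~\eqref{eq:adm} as $\alpha v<0$ for all $v\in\mathcal V$, where $\mathcal V$ is a finite set of rational vectors in the subspace in (i). The inequality $w>0$ corresponds to $v=(e^*,\0)$. By (i), there is a rational $\varepsilon\in(0,1/4]$ with $\varepsilon\mathcal V\subseteq\conv(S)$. Let
\[
P=\conv\big(\{(e^0,\0),(e^1,\0)\}\cup\varepsilon\mathcal V\big),\qquad\beta(\alpha)=\max\{\alpha x:x\in P\}.
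\]
An admissible function has $c_0,c_1>0$. Hence $\beta(\alpha)<0$ if and only if $\alpha$ is admissible, and in that case $\beta(\alpha)\ge-\varepsilon w\ge-w/4$. Consider the points
\[
x(\eta,\kappa)=\big((\tfrac12-\eta)e^0+\kappa\eta\,e^1,\ \0\big).
\]

\begin{claim}\label{cl:out}
$x(\eta,0)\notin P_S$ for every $\eta>0$.
\end{claim}
\textit{Proof of Claim.} For $\alpha$ as in (iii), the cut from $\alpha x\le\beta(\alpha)$ implies $\alpha x\le-w$. On the other hand, $\alpha x(\eta,0)=-(\frac12-\eta)(2w+\delta)>-w$ when $\delta/w$ is small enough. \hfill$\diamond$

\begin{claim}\label{cl:in}
For every $\kappa\in(0,1]$, we have $x(\eta,\kappa)\in P_S$ for all sufficiently small $\eta>0$.
\end{claim}
\textit{Proof of Claim.} Let $0<\eta\le1/8$, and suppose that $\bar x=x(\eta,\kappa)$ violates the cut from $\alpha x\le\beta(\alpha)$. The points $(e^0,\0)$ and $(e^1,\0)$ of $P\cap S$ satisfy the cut, and $\bar x$ is a convex combination of these two points and the origin. So the origin violates the cut. As the origin is in $S$, we get $\beta(\alpha)<0$, and $\alpha$ is admissible.

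The function $\alpha$ takes no value in $[\alpha\bar x,\beta(\alpha)]$ on $S$, and $\alpha(e^*,\0)=-w\le\beta(\alpha)$. Therefore
\[
-w<\alpha\bar x=-(1-2\eta)w-(\tfrac12-\eta)\delta-\kappa\eta c_1\le-\tfrac34w.
\]
The first inequality gives
\begin{equation}\label{eq:small}
\delta<6\eta w\qquad\text{and}\qquad c_1<2w/\kappa.
\end{equation}
The second shows that $\alpha$ takes no value in $[-\frac34w,-\frac14w]$ on $S$.

Let $q$ be the smallest integer with $q\,ar\ge c_1-w/2$. By~\eqref{eq:adm} and~\eqref{eq:small}, we have $0\le q<2/\kappa+1$ and $q\,ar<c_H-w/2$. Since $c_{j+1}-c_j<w/4$, some $j\in\{1,\ldots,H\}$ satisfies $|q\,ar-c_j+w/2|\le w/8$. The point $(e^j,qr+u(j,q))$ of $S$ has value $q\,ar-c_j+au(j,q)$, which is not within $w/4$ of $-w/2$. Hence $|au(j,q)|>w/8$.

For fixed $\kappa$, only finitely many pairs $(j,q)$ can occur. As $|au^i|<\delta$ for all $i$, there is a constant $D_\kappa>0$, independent of $\alpha$ and $\eta$, with $|au(j,q)|\le D_\kappa\delta$. By~\eqref{eq:small}, this forces $\eta>1/(48D_\kappa)$. \hfill$\diamond$

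As $P_S$ is closed, Claim~\ref{cl:in} shows that it contains $(e^0/2,\0)$. By the two claims, its cone of feasible directions at this point contains $(-e^0+\kappa e^1,\0)$ for all $\kappa\in(0,1]$, but not $(-e^0,\0)$. For a polyhedron, this cone would be closed.
\end{proof}

\subsection{Two cones with a nonconvex union}\label{sec:cones}

Let $C_1,C_2$ be as in Theorem~\ref{thm:neg}. Since $C_1+C_2$ is pointed, there is $\phi\in\Z^h$ that is positive on $(C_1+C_2)\setminus\{\0\}$. The two cones may overlap, but they can be separated on a suitable face of their sum.

\begin{lemma}\label{lem:face}
There are $\chi\in\Z^h$ and $\psi\in\Q^h$ such that $\chi$ is nonnegative on $C_1\cup C_2$, the cones $C_i'=\{z\in C_i:\chi z=0\}$ are both nonzero, and
\[
\psi z\le-\phi z\ \text{ on }C_1',\qquad\psi z\ge\phi z\ \text{ on }C_2'.
\]
\end{lemma}

\begin{proof}
The polytopes $Q_i=\{z\in C_i:\phi z=1\}$ have a nonconvex union. Let $F$ be a minimal face of $\conv(Q_1\cup Q_2)$, possibly the whole polytope, that is not contained in $Q_1\cup Q_2$. Every vertex of $F$ is in $Q_1\cup Q_2$, so $\dim F\ge1$ and $F$ meets both $Q_1$ and $Q_2$.

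Suppose that $v\in F\cap Q_1\cap Q_2$. Every point of $F$ lies on a segment from $v$ to a proper face of $F$. By minimality, the other end of the segment is in $Q_1$ or $Q_2$, and then so is the whole segment. This contradicts the choice of $F$. Thus $F\cap Q_1$ and $F\cap Q_2$ are disjoint.

Choose $\chi$ to be nonnegative on $C_1+C_2$ and to vanish there exactly on $\cone(F)$. To obtain $\psi$, homogenize a rational affine function that is at most $-1$ on $F\cap Q_1$ and at least $1$ on $F\cap Q_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Choose nonzero integer vectors $r\in C_1'$ and $r'\in C_2'$ with $\phi r=\phi r'=:N$, and let $l=1$ and $u^1=r'-r$. Let $B$ be a positive integer with $|\psi z|\le B\phi z$ on $C_1+C_2$, and put
\[
w=\frac1{16B},\qquad H=\frac{5N}{w}+1.
\]
Let $J_2$ consist of those $j\in\{1,\ldots,H\}$ for which the fractional part of $jw/5$ is at least $1/2$, and let $J_1=J\setminus J_2$. Note that $*,0,1\in J_1$. Define
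\begin{align*}
F_1&=\{(\0,\0)\}\cup\{(e^j,\0):j\in J_1\}\cup\{(-e^j,\0):j\in J_2\},\\
F_2&=\{(\0,\0)\}\cup\{(e^j,\0):j\in J_2\}\cup\{(-e^j,\0):j\in J_1\setminus\{1\}\}\cup\{(-e^1,-r-r')\},
\end{align*}
and $R_i=\conv(F_i)+(\{\0\}\times C_i)$. The $y$-parts of the points of $F_i$ are the vertices of a unimodular simplex. Hence the set $S$ of integer points of $R_1\cup R_2$ is
\[
S=\bigcup_{i=1,2}\big(F_i+\{\0\}\times(C_i\cap\Z^h)\big).
\]

We check the conditions of Lemma~\ref{lem:crit}. The cone of $S$ contains $(\0,r)$, $(\0,r')$ and $(e^1,\0)+(-e^1,-r-r')$. It therefore contains $\{\0\}\times\lin\{r,r'\}$ and all vectors $(\pm e^j,\0)$, which gives (i). For (ii), take $u(j,q)=\0$ if $j\in J_1$ and $u(j,q)=q(r'-r)$ if $j\in J_2$.

For (iii), let $L$ be a large integer and define $\alpha$ by
\begin{equation}\label{eq:alpha}
a=\phi+\frac wL\psi+3L\chi,\qquad c_*=w,\qquad c_0=2w+\delta,\qquad c_j=L+1+\frac w2+\frac{jw}5\quad(1\le j\le H),
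\end{equation}
where $\delta=|au^1|+1/L$. Then $\delta=O(1/L)$ and $\frac{15}{16}N\le ar<N=c_H-c_1$, so $\alpha$ is admissible. For $z\in C_i\cap\Z^h$, we have
\begin{equation}\label{eq:lower}
\Big|\frac wL\psi z\Big|\le\frac{\phi z}{16L}\qquad\text{and hence}\qquad az\ge\frac12\phi z+3L\chi z.
\end{equation}
In particular, $az\ge1/2$ unless $z=\0$.

For large $L$, the points of $F_1\cup F_2$ with $y=\0$ or $y=-e^j$ have nonnegative values, and so do all points of $S$ with these $y$. If $j\in\{*,0\}$, a point $(e^j,z)\in S$ has value $-c_j\le-w$ or value at least $1/2-c_j\ge0$.

It remains to consider $(e^j,z)$ with $1\le j\le H$, $j\in J_i$ and $z\in C_i\cap\Z^h$. Suppose that its value is in $(-w,0)$, that is,
\begin{equation}\label{eq:hit}
|az-(L+1+jw/5)|<w/2.
\end{equation}
For large $L$, this implies $L\le az\le2L$. By~\eqref{eq:lower}, we get $\chi z=0$ and $\frac23L\le\phi z\le4L$. So $z\in C_i'$, and $az$ differs from the integer $\phi z$ by $\frac wL\psi z$. By Lemma~\ref{lem:face} and~\eqref{eq:lower},
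\[
az\in\Z+\big[-\tfrac14,-\tfrac23w\big]\ \text{ if }i=1,\qquad az\in\Z+\big[\tfrac23w,\tfrac14\big]\ \text{ if }i=2.
\]
However,~\eqref{eq:hit} and the definition of $J_i$ give
\[
az\in\Z+\big(-\tfrac w2,\tfrac12+\tfrac w2\big)\ \text{ if }i=1,\qquad az\in\Z+\big(\tfrac12-\tfrac w2,1+\tfrac w2\big)\ \text{ if }i=2.
\]
As $w\le1/16$, both cases are impossible. This proves (iii), and Lemma~\ref{lem:crit} completes the proof.
\end{proof}

\section{Integer points in a convex set}\label{sec:convex}

Lemma~\ref{lem:crit} puts no bound on the vectors $u(j,q)$. This lets us add auxiliary variables that make the set convex. We apply Section~\ref{sec:cones} to the rays $C_1,C_2\subseteq\R^2$ generated by $r=(1,0)$ and $r'=(0,1)$, with $\phi=(1,1)$, $\chi=\0$ and $\psi=(-1,1)$. Let $S$ be the resulting set, and define
\[
R^0=\Big\{(y,z):\ \sum_{j\in J}|y_j|\le1,\ \ 2z_i\ge y_1-1\ \ (i=1,2)\Big\},\qquad
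\pi_1(y)=1-\sum_{j\in J_2}y_j,\quad\pi_2(y)=1-\sum_{j\in J_1}y_j.
\]
The functions $\pi_1,\pi_2$ take values in $[0,2]$ on the rational polyhedron $R^0$. Let $S^0$ consist of the integer points of $R^0$ that satisfy the two implications
\[
\pi_i(y)\le0\ \Rightarrow\ z_i=0\qquad(i=1,2).
\]
Then $S\subseteq S^0$, and the two sets have the same points with $y\in\{e^j:j\in J\}$. Any other point of $S^0$ has $y\le\0$ and $z\ge\0$, or has $y=-e^1$ and $z\ge(-1,-1)$. The function~\eqref{eq:alpha} has $a=(1-w/L,1+w/L)$, so it is nonnegative at these points. Hence $S^0$ also satisfies the conditions of Lemma~\ref{lem:crit}. This is the example with two implications announced in the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Define the closed convex sets
\begin{align*}
R^a&=\{(y,z,t)\in R^0\times\R^2:\ |t_i-\sqrt2\,z_i|\le2\pi_i(y)\ \ (i=1,2)\},\\
R^b&=\{(y,z,t)\in R^0\times\R^2:\ t_i\ge-1,\ \ z_i^2\le\pi_i(y)(t_i+1)\ \ (i=1,2)\}.
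\end{align*}
They have the forms required in (a) and (b). Let $\hat S$ be the set of integer points of either one. If $\pi_i(y)=0$, the new constraints force $z_i=0$ at an integer point. If $\pi_i(y)\ge1$, every integer $z_i$ can be completed by an integer $t_i$. Thus $\hat S$ projects onto $S^0$. Moreover, $\hat S$ contains $(y,z,\0)$ whenever $(y,z)\in S^0$ and $\|z\|_\infty\le1$, and it contains $(\0,\0,t)$ whenever $t$ is integral and $\|t\|_\infty\le1$.

Apply Lemma~\ref{lem:crit} to $\hat S$ with $h=4$ and
\[
r=(1,0,0,0),\qquad u^1=(-1,1,0,0),\qquad u^2=(0,0,1,0),\qquad u^3=(0,0,0,1).
\]
The points just listed give (i). Condition (ii) holds because $\hat S$ projects onto $S^0$. For the same reason, (iii) holds for the functions~\eqref{eq:alpha}, extended by zero coefficients on $t$.
\end{proof}

\section{Recession cones with convex unions}\label{sec:pos}

In this section, we prove Theorem~\ref{thm:pos}. Let $P=\{x:Ax\le b\}$ with $A\in\Z^{m\times n}$ and $b\in\Z^m$, and let $T=\{b-Az:z\in S\}$. We say that $\lambda\in\Q^m$ \emph{avoids} a set if $\lambda v\notin[0,1)$ for every $v$ in the set, and we put
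\[
\Lambda=\{\lambda\in\Q^m_+:\ \lambda\text{ avoids }T\}.
\]
Then
\begin{equation}\label{eq:mult}
P_S=\{x\in P:\ \lambda(b-Ax)\ge1\text{ for all }\lambda\in\Lambda\}.
\end{equation}
Indeed, by duality, it suffices to consider the valid inequalities $\lambda Ax\le\lambda b$ with $\lambda\in\Q^m_+$. Such an inequality yields the cut $\lambda(b-Ax)\ge\rho$, where $\rho\in[0,\infty]$ is the least nonnegative element of $\lambda T$, or $\infty$ if there is none. Equation~\eqref{eq:mult} follows because, for rational $\tau>0$, we have $\lambda/\tau\in\Lambda$ if and only if $\tau\le\rho$.

The proof has two steps.
\begin{itemize}
\item[1.] (Lemma~\ref{lem:cells}) The elements of $\Lambda$ in a fixed box contribute a rational polyhedron to~\eqref{eq:mult}.
\item[2.] (Lemmas~\ref{lem:reduce}--\ref{lem:bound}) There is a box such that every $\lambda\in\Lambda$ satisfies $\lambda\ge\mu$ for some $\mu\in\Lambda$ in the box.
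\end{itemize}

\subsection{Pieces and bounded multipliers}

Let $C_i=\rec(R_i)$. The set $R_i\cap\Z^n$ is a finite union of translates of the finitely generated monoid $C_i\cap\Z^n$. Hence $T$ is a finite union of \emph{pieces} $f+M$, where $f\in\Z^m$ and $M=-A(C_i\cap\Z^n)$ for some $i$. We fix a finite set of generators for each $M$. The monoids $M,M'$ of any two pieces have the following properties:
\begin{itemize}
\item[(H1)] $\cone(M)\cup\cone(M')$ is convex;
\item[(H2)] $M\subseteq M'$, or $M'\subseteq M$, or the groups $M-M$ and $M'-M'$ are equal.
\end{itemize}
The first holds because linear maps preserve convexity. For the second, suppose that neither of $C_i,C_j$ contains the other. Then $C_i\setminus C_j$ and $C_j\setminus C_i$ are nonempty and open relative to the convex set $C_i\cup C_j$, so $\lin(C_i)=\lin(C_j)$. Now use the fact that $C_i\cap\Z^n$ generates the group $\lin(C_i)\cap\Z^n$.

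We call $\lambda v$ the \emph{value} of $v$. With respect to a vector $\lambda$ that avoids it, a piece $f+M$ is
\begin{itemize}
\item \emph{idle} if $\lambda f\ge1$ and no generator has a negative value, or $\lambda f<0$ and no generator has a positive value;
\item \emph{mixed} if one generator has a positive value and another has a negative value;
\item \emph{monotone} otherwise.
\end{itemize}
In a monotone piece, the nonzero generator values all have the same sign, and they lead from $\lambda f$ towards $[0,1)$. In a mixed piece, $\lambda M$ is a finitely generated submonoid of $\Q$ with elements of both signs. It is thus a cyclic group, and $\lambda M=\lambda(M-M)$. A progression with step less than $1$ cannot jump over $[0,1)$. Therefore
\begin{equation}\label{eq:step}
\text{if the piece is not idle, every nonzero element of $\lambda M$ has absolute value at least $1$.}
\end{equation}

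\begin{lemma}\label{lem:cells}
For every positive integer $N$, the inequalities $\lambda(b-Ax)\ge1$ for $\lambda\in\Lambda\cap[0,N]^m$ define a rational polyhedron.
\end{lemma}

\begin{proof}
Call the set of rational solutions to a finite system of strict and nonstrict rational linear inequalities a \emph{cell}. The topological closure of a nonempty bounded cell is a rational polytope, and the inequalities indexed by the cell are equivalent to those indexed by the vertices of this polytope. Cells are closed under intersection. So it suffices to show that the rational $\lambda\in[0,N]^m$ avoiding one piece $f+M$ form a finite union of cells.

Let $r^1,\ldots,r^s$ generate $M$, and let the integer $N'$ bound $|\lambda f|+1$ and all $|\lambda r^j|$ on the box. By~\eqref{eq:step}, $\lambda$ avoids the piece only if one of the following holds.
\begin{itemize}
\item The piece is idle.
\item The values $\lambda r^j$ all lie in $\{0\}\cup[1,\infty)$ or all lie in $\{0\}\cup(-\infty,-1]$, and $\lambda$ avoids the points $f+\sum_jn_jr^j$ with $n_j\in\{0,\ldots,N'\}$.
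\item For some $\sigma\ge1$ and integers $p_1,\ldots,p_s,q$ of absolute value at most $N'$, with some $p_j\neq0$, we have $\lambda r^j=\sigma p_j$ for all $j$ and $q\sigma+1\le\lambda f<(q+1)\sigma$.
\end{itemize}
Conversely, each condition implies that $\lambda$ avoids the piece. Each describes a finite union of cells, after we eliminate $\sigma$ from the last one.
\end{proof}

\subsection{Reducing multipliers modulo a common step}

From now on, $\lambda$, $\mu$ and $\gamma$ denote sequences, and we suppress their index. The \emph{kernel} of a sequence $\lambda$ is the rational subspace of $\R^m$ on which all its terms vanish. The next lemma holds for arbitrary translates of finitely generated submonoids of $\Z^m$, which we still call pieces. It does not use (H1) or (H2).

\begin{lemma}\label{lem:reduce}
Let $\lambda$ be a sequence in $\Q^m_+$ whose terms avoid a finite list of pieces, and let $\gamma\ge1$ be a sequence of rational numbers. Suppose that the value of each generator is always positive, always zero or always negative. Suppose also that each piece satisfies one of the following conditions along the whole sequence:
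\begin{itemize}
\item[(a)] it is idle;
\item[(b)] $\lambda M$ contains both $\gamma$ and $-\gamma$;
\item[(c)] it is monotone, and $|\lambda r|/\gamma\to\infty$ for each generator $r$ of nonzero value;
\item[(d)] it is monotone, $\lambda M$ contains $\gamma$ or $-\gamma$, and $|\lambda r|/\gamma$ is bounded away from zero for each generator $r$ of nonzero value.
\end{itemize}
Then, along a subsequence, there are $\mu\in\Q^m_+$ that avoid all the pieces, such that $\mu\le\lambda$, $\mu-\lambda\in\gamma\Z^m$, $\mu/\gamma$ is bounded, and $\mu$ vanishes on the kernel of $\lambda$.
\end{lemma}

\begin{proof}
By a diagonal argument, we may assume that $\lambda v/\gamma$ has a limit in $[-\infty,\infty]$ for every $v\in\Z^m$. We may also assume that the value of each point of each piece eventually stays on one side of $[0,1)$. Let $V$ be the linear hull of the integer vectors with a finite limit. An integer vector has a finite limit exactly when it is in $V$, and $V$ contains the kernel of $\lambda$.

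Write $\lambda=\gamma(p+\xi)$ with $p\in\Z^m$ and $\xi\in[0,1)^m$. For $v\in V\cap\Z^m$, the integers $pv$ are bounded. Passing to a subsequence, we may assume that $p-p^0\in V^\perp$ for a fixed $p^0\in\Z^m$. We will take
\begin{equation}\label{eq:mu}
\mu=\gamma\,(p^0+\theta\bar p+\xi)
\end{equation}
for a fixed integer vector $\bar p\in V^\perp$ and a fixed positive integer $\theta$. For any such choice, $\mu-\lambda\in\gamma\Z^m$, $\mu/\gamma$ is bounded, and $\mu$ agrees with $\lambda$ on $V$.

For a monotone piece, let $Z$ be the set of points obtained from $f$ by adding only generators of nonzero value. The other generators lie in the kernel, so $\mu$ avoids the piece if it avoids $Z$. For a piece of type (d), let $X$ be the set of its points whose values eventually lie on the side of $[0,1)$ opposite to $\lambda f$. Then $X+M\subseteq X$. By Dickson's lemma, that every subset of $\Z^s_+$ has finitely many minimal elements, we have $X=X_0+M$ with $X_0$ finite. Let $W$ be the finite set consisting of the unit vectors, all points $f$, all generators, and all these sets $X_0$.

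\begin{claim}\label{cl:generic}
We can choose $\bar p$ and $\theta$ so that, eventually, $|\mu v|\ge\gamma$ for all $v\in W\setminus V$ and for all $v\in Z\setminus V$ in pieces of type (c), and $\mu v$ has the sign of $\lambda v$ for all $v\in W\setminus V$.
\end{claim}
\textit{Proof of Claim.} Let $O$ be the set of $\bar p\in V^\perp$ such that $\bar pv$ has the eventual sign of $\lambda v$ for all $v\in W\setminus V$. This cone is open in $V^\perp$. It is nonempty, as it eventually contains $p-p^0$.

Consider a piece of type (c), and let $v=f+\sum_jn_jr^j\in Z$. The generators $r^j$ used here lie in $W\setminus V$, so for $\bar p\in O$ the numbers $\bar pr^j$ are nonzero and have the same sign. If $\bar p$ ranges over a compact subset of $O$, the equation $\bar pv=0$ therefore bounds $\sum_jn_j$. Thus the sets $\{\bar p\in V^\perp:\bar pv=0\}$ for $v\in Z\setminus V$ are proper subspaces of $V^\perp$ that are locally finite in $O$. We can choose a rational $\bar p\in O$ outside all of them, for all pieces of type (c), and scale it to be integral.

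For $v\in Z\setminus V$ as above, we have $|\bar pv|\ge\max\{1,\sum_jn_j-|\bar pf|\}$. Hence there is $c>0$ such that $|\bar pv|\ge c\|v\|_1$ for all the vectors $v$ in the claim. As $p^0+\xi$ is bounded, any sufficiently large $\theta$ works in~\eqref{eq:mu}. \hfill$\diamond$

After discarding finitely many terms, each $v\in W$ has $\mu v=\lambda v$, or both values at least $1$, or both at most $-1$. For each coordinate $i$, either $\mu_i=\lambda_i$, or $\mu_i/\gamma$ is positive and bounded while $\lambda_i/\gamma\to\infty$. So $\0\le\mu\le\lambda$ eventually.

A piece of type (a) is idle for $\mu$ as well. In a piece of type (b), every point $v$ has $\mu v\in\lambda v+\gamma\Z\subseteq\lambda(f+M)$. In a piece of type (c), every $v\in Z$ has $\mu v=\lambda v$ or, by Claim~\ref{cl:generic}, $|\mu v|\ge1$. Thus $\mu$ avoids all these pieces.

\begin{claim}\label{cl:d}
Eventually, $\mu$ avoids every piece of type (d).
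\end{claim}
\textit{Proof of Claim.} Since $W$ contains $X_0$ and the generators, $\mu$ eventually avoids all of $X$. For each generator $r$ of nonzero value, $\mu r$ has the sign of $\lambda r$ and $|\mu r|/\gamma$ is bounded away from zero. Also $\mu f/\gamma$ is bounded and $\gamma\ge1$. Hence all $v\in Z$ with $\mu v\in[0,1)$ belong to a finite set $Z_0$ that does not depend on the index.

Eventually, $\lambda v$ lies on the same side of $[0,1)$ as $\lambda f$ for all $v\in Z_0\setminus X$. Suppose that such a point has $\mu v\in[0,1)$. Then $\mu v-\lambda v$ is a multiple of $\gamma$ with the same sign as the nonzero generator values. By (d), it belongs to $\lambda M$. So $\mu v\in\lambda(v+M)$, which is impossible because $\lambda$ avoids the piece. \hfill$\diamond$

Discarding finitely many more terms completes the proof.
\end{proof}

\subsection{Finding a common step}

Condition (d) requires one number $\gamma$ to serve several pieces. The following lemma provides it. Its second case is an easy instance of the intersection theorem of Klee~\cite{K51} and Berge~\cite{B59}.

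\begin{lemma}\label{lem:ray}
Let $E_1,\ldots,E_s$ be nonzero rational polyhedral cones, every two of which have a convex union. Suppose that some linear function vanishes on $E=E_1\cup\cdots\cup E_s$ only at the origin. Then there is a rational $r\neq\0$ such that each $E_i$ contains $r$ or $-r$.
\end{lemma}

\begin{proof}
The cone $E$ is convex. If the function takes both signs on $E$, then every segment between points of opposite signs passes through the origin. In this case $E$ is a line, and we are done.

Otherwise $E$ is pointed, and we show by induction on $s$ that the $E_i$ have a common nonzero point. The set $(E_1\cup E_i)\setminus\{\0\}$ is convex, hence connected, so $E_1\cap E_i\ne\{\0\}$. The cones $E_1\cap E_i$ for $i\ge2$ again have pairwise convex unions, and the induction hypothesis applies to them. Finally, the intersection of all $E_i$ is a rational cone, so the common point can be chosen rational.
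\end{proof}

Mixed pieces need separate attention, because the generator of the group $\lambda M$ can be much smaller than all nonzero values of fixed vectors. We handle them by making the kernel as large as possible.

\begin{lemma}\label{lem:bound}
There is an integer $N$ such that every $\lambda\in\Lambda$ satisfies $\lambda\ge\mu$ for some $\mu\in\Lambda\cap[0,N]^m$.
\end{lemma}

\begin{proof}
Let $\nu(\lambda)=\inf\{\|\mu\|_\infty:\mu\in\Lambda,\ \mu\le\lambda\}$. Call a sequence $\lambda$ in $\Lambda$ \emph{bad} if $\nu(\lambda)\to\infty$. We must show that there is no bad sequence. A bad sequence is unbounded. Its subsequences are bad, and so is every sequence $\mu\le\lambda$ in $\Lambda$.

Suppose that $\lambda$ is a bad sequence whose kernel $K$ has the largest possible dimension. Passing to a subsequence then does not change $K$. We may assume that the signs of all generator values are constant, and that each $\lambda f$ stays on one side of $[0,1)$. Each piece is then always idle, always mixed or always monotone. A generator has value zero exactly when it is in $K$.

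Call a mixed piece \emph{thin} if the image of $\lin(M)$ in $\R^m/K$ has dimension one, and \emph{thick} otherwise. For a thin piece, choose $g\in M-M$ that generates this group modulo $K$. Then $\lambda(f+\Z g)=\lambda(f+M)$. Moreover, any vector that vanishes on $K$ and avoids $f+\Z g$ also avoids $f+M$. When we apply Lemma~\ref{lem:reduce}, we may therefore replace each thin piece by its two \emph{halves} $f+\Z_+g$ and $f+\Z_+(-g)$. One half is idle and the other is monotone.

\textit{Case 1: there is a thick piece.} By (H2), the groups of the pieces form a chain. Let $G=M^*-M^*$ be the smallest group of a thick piece, and write $\lambda G=\sigma\Z$, where $\sigma\ge1$ by~\eqref{eq:step}. Every thick piece has $\lambda M\supseteq\sigma\Z$. If a piece is not thick, then its monoid cannot contain $M^*$, so $M\subseteq G$ by (H2).

Thus $\lambda r/\sigma$ is an integer for every generator $r$ of a monotone piece or half. We may assume that each of these integers is constant or tends to $\pm\infty$. Let $\gamma$ be $\sigma$ times the product of the absolute values of the nonzero constants. The thick pieces satisfy (b). A monotone piece or half satisfies (d) if one of its generators gives a nonzero constant, and it satisfies (c) otherwise.

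Lemma~\ref{lem:reduce} yields a bad sequence $\mu$ that vanishes on $K$. We have $\mu G\subseteq\lambda G+\gamma\Z=\sigma\Z$, and $\mu/\sigma$ is bounded. Along a subsequence, the restriction of $\mu/\sigma$ to $G$ is therefore constant. The kernel of this subsequence contains $K$ and meets $\lin(G)$ in a subspace of codimension at most one. By thickness, $K\cap\lin(G)$ has codimension at least two in $\lin(G)$. This contradicts the choice of $K$.

\textit{Case 2: there is no thick piece.} We may assume that $\lambda v$ has a limit in $[-\infty,\infty]$ for every $v\in\Z^m$. Let $V\supseteq K$ be the linear hull of the integer vectors with a finite limit. Call one of the original pieces \emph{slow} if it is not idle and $\cone(M)\cap V\not\subseteq K$.

We claim that there is a bounded sequence $\gamma\ge1$ such that $\lambda M$ contains $\gamma$ or $-\gamma$ for every slow piece. If there is no slow piece, take $\gamma=1$. Otherwise, consider the images in $V/K$ of the cones $\cone(M)\cap V$ of the slow pieces. They are nonzero rational polyhedral cones, and by (H1) every two of them have a convex union. Each term of $\lambda$ vanishes on these images only at the origin. For a monotone piece, this is because all generators outside $K$ have values of the same strict sign. For a thin piece, it is because the image lies in the line spanned by $g$.

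By Lemma~\ref{lem:ray}, there is a rational $r\in V\setminus K$ such that $\cone(M)+K$ contains $r$ or $-r$ for each slow piece. After multiplying $r$ by a positive integer, the same holds for $M+K$. Then $\gamma=|\lambda r|$ is bounded and nonzero, and it is at least $1$ by~\eqref{eq:step}. This proves the claim.

By~\eqref{eq:step}, the slow monotone pieces and the monotone halves of slow thin pieces satisfy (d). In every other monotone piece or half, the generators of nonzero value lie outside $V$, so (c) holds. Lemma~\ref{lem:reduce} now gives a bounded sequence $\mu\le\lambda$ in $\Lambda$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
If $\mu\le\lambda$ and $x\in P$, then $\mu(b-Ax)\le\lambda(b-Ax)$. By Lemma~\ref{lem:bound}, we may therefore replace $\Lambda$ by $\Lambda\cap[0,N]^m$ in~\eqref{eq:mult}. Lemma~\ref{lem:cells} then shows that $P_S$ is a rational polyhedron.
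\end{proof}

Corollary~\ref{cor:iff} follows from Theorems~\ref{thm:neg} and~\ref{thm:pos}, since the sum of two cones in $\R^h_+$ is pointed.

\section{Conclusion}\label{sec:concl}

Corollary~\ref{cor:iff} classifies families of recession cones, with bounded variables allowed freely. It does not say that every individual set with two offending cones has a nonpolyhedral closure. Theorem~\ref{thm:neg} also needs some assumption such as pointedness. The proof of Lemma~\ref{lem:bound} is unchanged if (H1) and (H2) hold only after some monoids are replaced by their negatives, so the cones $\R^2_+$ and $-\R^2_+$ guarantee polyhedrality although their union is not convex. We leave the classification of arbitrary families of cones open.

Theorem~\ref{thm:pos} carries over to the mixed-integer closure of~\cite[Section~5]{DGL22}, in which cuts involve only the integer variables. That closure is obtained by projecting $P$ and $S$ onto these variables, and projection preserves our assumption on the recession cones. Unlike the argument in~\cite{DGL22}, our proof gives no explicit constants, and it would be useful to bound the number $N$ in Lemma~\ref{lem:bound}. Finally, we do not know whether Theorem~\ref{thm:convex} holds with a single irrational inequality or a single second-order cone constraint.

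\end{document}
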